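# Computational Limits of Nonparametric Inference in Functional Stochastic Block Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately the effect of a functional nodal covariate can be tested and estimated in a block model with $q$ communities and bounded average degree. If the communities can be weakly recovered, the classical rates $n^{-2\zeta/(4\zeta+1)}$ for testing and $n^{-\zeta/(2\zeta+1)}$ for estimation are attained, where $\zeta$ measures smoothness. If they cannot, testing has a sharp threshold at an explicit multiple of $n^{-\zeta/(4\zeta+1)}$, and for $q\ge4$ the optimal estimation rate is $n^{-1/(2q)}$, however smooth the slope function is. This dichotomy holds among all procedures and, separately, among procedures of subexponential cost: any procedure that beats the slow bounds can be converted into a community detection algorithm. Under the Kesten–Stigum conjecture, there are therefore networks in which computational efficiency halves the testing exponent and makes smoothness useless for estimation.

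## 1 Introduction

In a stochastic block model (SBM), edges are drawn according to hidden community labels. When the nodes also carry covariates, one wants to know whether and how the covariates influence the labels. Weng and Feng (2022) modelled this influence by multinomial regression. Shang, Sang, Feng and Jin (2024), hereafter SSFJ, let the covariate be a curve, so that the coefficient becomes a slope function $\beta$. Building on Bickel et al. (2013), they proposed a variational estimator and a computationally efficient significance test. The theory of that test requires the average degree to grow faster than $\log^2n$. The graph then reveals every label, and inference proceeds as if the labels had been observed.

At bounded degree the labels can at best be guessed better than chance, which is called weak recovery. This takes polynomial time above the Kesten–Stigum (KS) threshold (Abbe and Sandon, 2018). With five or more communities it can also be possible below the threshold (Banks et al., 2016), but is conjectured to take exponential time (Decelle et al., 2011). Whether this barrier affects inference on $\beta$ is not obvious. The target is a smooth function of one variable, no labels are requested, and the covariates themselves carry information about the labels.

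The closest earlier results concern other tasks. Mossel, Sly and Sohn (2024) proved that weak recovery is information-theoretically equivalent to distinguishing an SBM from an Erdős–Rényi graph. Hopkins and Steurer (2017) and Sohn and Wein (2025) gave low-degree evidence for the KS conjecture. Ding et al. (2025) and Li (2026) derived hardness of recovery from low-degree conjectures about testing, whereas we argue from recovery to testing. Moitra and Wein (2023) obtained sharp power bounds for efficient tests in a spiked matrix model from a strengthened low-degree conjecture. Networks with covariates of dimension proportional to $n$ were studied by Lu and Sen (2023), Duranthon and Zdeborová (2023) and Le Minh (2027).

This article makes three contributions. First, we find the sharp testing threshold when recovery is impossible, and attain it in polynomial time. Second, we show that estimation is then as slow as in a $q$-component mixture model. Third, we prove both lower bounds by reduction from weak recovery, so they apply to all efficient procedures and need no low-degree assumption. With $d$ the average degree and $\theta$ the community strength, the rates are as follows.

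| Weak recovery | Testing | Estimation ($q\ge4$) |
|---|---|---|
| possible | $n^{-2\zeta/(4\zeta+1)}$ | $n^{-\zeta/(2\zeta+1)}$ |
| impossible | $\{(1-d\theta^2)/(c_\zeta d\theta^2n)\}^{\zeta/(4\zeta+1)}$ | $n^{-1/(2q)}$ |

Section 2 sets up the model, Section 3 the tests and Section 4 the estimators. Section 5 states the results and Section 6 concludes. The proofs are in the supplementary material.

## 2 Functional Stochastic Block Model

There are $q=K+1\ge2$ communities, and $\operatorname{av}_a$ denotes the average over them. Fix $v(0),\dots,v(K)\in\mathbb R^K$ with $\operatorname{av}v=0$ and $\operatorname{av}vv^\top=I$, so that $v(a)\cdot v(b)=q1\{a=b\}-1$. Relabellings act on $\mathbb R^K$ through a group $\mathcal O$ of $q!$ orthogonal matrices. The pairs $(X_i,Z_i)$ are i.i.d., the edges are conditionally independent, and
$$P(Z_i=a\mid X_i)\propto\exp\Big\{v(a)\cdot\Big(\alpha+\int_0^1X_i(t)\beta(t)dt\Big)\Big\},\qquad P(A_{ij}=1\mid Z,X)=\frac dn\{1+\theta\,v(Z_i)\cdot v(Z_j)\}.$$
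This is the model of SSFJ with a symmetric block matrix, written in contrasts. The constants $d>0$ and $\theta\in(-1/K,1)\setminus\{0\}$ are fixed. The intercept $\alpha$ is the one that makes the communities equally likely, so the law of $(A,Z)$ does not depend on $\beta$. Let $V$ be the matrix with rows $v(Z_i)^\top$. Put $\tau=d\theta^2$ and, if $\tau<1$, $\chi=\tau/(1-\tau)$.

Following SSFJ, we use a basis $(\varphi_\nu)$ that diagonalizes both the covariance of $X$ and the Sobolev norm. The scores $\xi_\nu=\int X\varphi_\nu$ are uncorrelated with unit variance, and $\varphi_\nu$ has squared Sobolev norm $\rho_\nu$, where $0<\rho_1\le\rho_2\le\cdots$. Write $\beta=\sum_\nu b_\nu\varphi_\nu$, let $b$ be the matrix with columns $b_\nu\in\mathbb R^K$, and set
$$\|\beta\|^2=\max_{|e|=1}\sum_\nu(e\cdot b_\nu)^2,\qquad\mathcal B=\Big\{\beta:\max_{|e|=1}\sum_\nu\rho_\nu(e\cdot b_\nu)^2\le1\Big\}.$$
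Let $U_i$ be the vector of the first $p$ scores of $X_i$. Let $\Gamma(\beta)=E[v(Z)\xi^\top]$, and let $\Gamma_p$ be its first $p$ columns.

We consider two classes $\mathcal C$ of possibly randomized procedures, which may depend on $n,d,\theta$ and the law of $X$. The class $\mathcal C_{\rm all}$ is unrestricted. The class $\mathcal C_{\rm eff}$ contains the procedures of cost at most $\exp(n^\gamma)$ for some $\gamma<1$. Cost counts real arithmetic operations, comparisons and stored constants. Curves are read through their scores, and an eigendecomposition has polynomial cost.

The overlap of a labelling is the fraction of correct labels after the best relabelling. Weak recovery is *possible* in $\mathcal C$ if some procedure in $\mathcal C$ using only $A$ has $\liminf E(\text{overlap})>1/q$. It is *impossible* if the expected overlap of every such procedure tends to $1/q$. A degree $d$ is **$\mathcal C$-easy** if recovery is possible at some smaller degree, and **$\mathcal C$-hard** if it is impossible at some larger degree.

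By Abbe and Sandon (2018), degrees with $\tau>1$ are $\mathcal C_{\rm eff}$-easy, and hard degrees have $\tau<1$. By the **KS conjecture** we mean that every degree with $\tau<1$ is $\mathcal C_{\rm eff}$-hard.

## 3 Nonparametric Testing

We test $H_0:\beta=0$. The risk of a test $\phi$ at separation $\varepsilon$ is
$$E_0\phi+\sup\{E_\beta(1-\phi):\beta\in\mathcal B,\ \|\beta\|\ge\varepsilon\}.$$

For small $\varepsilon$ we use the weights of Ermakov (1990):
$$\omega_\nu=(1-\rho_\nu/\mu)_+,\qquad\text{with $\mu$ such that }\ \sum\omega_\nu=\varepsilon^2\sum\rho_\nu\omega_\nu .$$
Let $p$ be the number of nonzero weights, $\Omega=\operatorname{diag}(\omega_1,\dots,\omega_p)$ and $u=\|\omega\|_2/\sum\rho_\nu\omega_\nu$.

Fix integers $L$ and $k\ge2$. Put $G_{ij}=\theta^\ell$ if the graph distance between $i$ and $j$ is $\ell\in\{1,\dots,L\}$, and $G_{ij}=0$ otherwise. Our first statistic is
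$$S_k=\sum_{i_1,j_1,\dots,i_k,j_k\ \rm distinct}\ \prod_{s=1}^kG_{i_sj_s}\,U_{j_s}^\top\Omega\,U_{i_{s+1}},\qquad i_{k+1}=i_1 .$$
It is a weighted form of the mixed cycle counts of Lu and Sen (2023), and takes polynomial time.

When recovery is possible, Proposition 1 below supplies vectors $H_i$ correlated with the labels of $m\asymp n$ nodes. We then use
$$S^*=\sum_{i\ne j\le m}(H_i\cdot H_j)(U_i\cdot U_j),\qquad p=\lceil n^{2/(4\zeta+1)}\rceil.$$

## 4 Estimation Algorithms

The loss is $\operatorname{dist}(\hat\beta,\beta)=\min_{O\in\mathcal O}\|\hat\beta-O\beta\|$. Given disjoint sets of *leaves* and *centres*, a $j$-star is a centre with exactly $j$ neighbours among the leaves. For vectors $H_i$ attached to the leaves, let $\hat M_j(H)$ be the average of $H_{i_1}\otimes\dots\otimes H_{i_j}$ over all $j$-stars, with the neighbours in random order.

To *invert* a matrix $\hat\Gamma$ means to minimize $\|\Gamma_p(\beta')-\hat\Gamma\|_F$ over a $Cp^{-\zeta}$-net of $\mathcal B$ of size $e^{O(p\log n)}$. The grids below have mesh $n^{-1/2}$ and lie in a large fixed ball. Algorithm 1 follows the two-stage moment method of Doss et al. (2023).

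**Algorithm 1 (without recovery).** Take $p=\lceil n^{1/(2q\zeta)}\rceil$. Split the nodes into halves, and split each half equally into leaves and centres.

1. On the first half, let $\Pi$ project onto the $K$ leading eigenvectors of the symmetric part of $\hat M_2(U)$.
2. On the second half, choose grid points $\hat x_a$ in the range of $\Pi$ with $\operatorname{av}_a(1,\theta\hat x_a)^{\otimes q}$ closest to $\hat M_q((1,\Pi U))$.
3. Invert $\operatorname{av}_av(a)\hat x_a^\top$.

**Algorithm 2 (after recovery).** Take $p=\lceil n^{1/(2\zeta+1)}\rceil$.

1. Obtain $H_1,\dots,H_m$, with mean $\bar H$, from Proposition 1. Leave a fixed fraction of the nodes unused, to serve as centres.
2. Among grid matrices with smallest singular value at least $c_1/2$, choose $\hat R$ with $\operatorname{av}_a(1,\bar H+\theta\hat Rv(a))^{\otimes3}$ closest to $\hat M_3((1,H))$.
3. Invert $\hat R^+m^{-1}\sum_iH_iU_i^\top$, where $\hat R^+$ is the pseudoinverse.

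## 5 Asymptotic Analysis

**Assumption 1.** $\rho_\nu/\nu^{2\zeta}\to\varrho\in(0,\infty)$ for some $\zeta>1/2$.

**Assumption 2.** $EX=0$, $Ee^{c\|X\|_{L^2}}<\infty$ for some $c>0$, and $E(\int Xf)^4\le C\{E(\int Xf)^2\}^2$ for all $f$.

**Remark.** These correspond to Assumptions 3 and 4 of SSFJ and are in force throughout. The limit $\varrho$ gives an explicit constant. No bound on $\|\varphi_\nu\|_\infty$ is needed.

The definition of $\mu$ and Riemann sums give, as $\varepsilon\to0$,
$$\varepsilon^2-\mu^{-1}=u\|\omega\|_2,\qquad\mu\varepsilon^2\to4\zeta+1,\qquad\|\omega\|_2^2\asymp\varepsilon^{-1/\zeta},\qquad u^2\sim c_\zeta\varepsilon^{4+1/\zeta},\tag{1}$$
where $c_\zeta=2(2\zeta+1)\varrho^{1/(2\zeta)}(4\zeta+1)^{-1-1/(2\zeta)}$. Define
$$\varepsilon_n=(c_\zeta\chi n)^{-\zeta/(4\zeta+1)}.$$

**Lemma 1.** Let $g_\beta(X)=E[v(Z)\mid X]$. Uniformly over $\beta,\beta'\in\mathcal B$ and $p$:

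(a) $\|g_\beta-b\xi\|_{L^2}\le C\|\beta\|^2$.

(b) $c\|\beta-\beta'\|-Cp^{-\zeta}\le\|\Gamma_p(\beta)-\Gamma_p(\beta')\|_F\le C\|\beta-\beta'\|$.

(c) Given $Z=a$, the curve has density $1+v(a)\cdot g_\beta$ relative to its marginal law, and $U$ has mean $\Gamma_p^\top v(a)$ and covariance at most $(1+C\|\beta\|)I$.

**Lemma 2.** Suppose there are $m\asymp n$ leaves and $\asymp n$ centres, $H$ is computed without the centres, and $m^{-1}\sum|H_i|^2=O_P(h^2)$. Put $R=m^{-1}\sum H_iv(Z_i)^\top$. Then
$$\hat M_j(H)=\operatorname{av}_a(\bar H+\theta Rv(a))^{\otimes j}+O_P(h^jn^{-1/2}).$$

The next result turns a very faint form of recovery into information about all communities at once.

**Proposition 1.** Fix $\gamma<1$ and $\delta,\eta>0$. Suppose that, along a sequence of $n$, a procedure in $\mathcal C$ maps the graph on $m\in[n-n^\gamma,n]$ nodes to at most $\exp(n^\gamma)$ unit vectors. Suppose that, with probability at least $\exp(-n^\gamma)$, one of them satisfies $|\sum x_iv(Z_i)|\ge\delta\sqrt n$. Then, along the same sequence, a procedure in $\mathcal C$ that sees $\eta n$ further nodes with the same edge probabilities outputs $H_1,\dots,H_m\in[-1,1]^{q!}$ with the following property. With probability tending to one, all $K$ singular values of $R=m^{-1}\sum H_iv(Z_i)^\top$ are at least a constant $c_1>0$.

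In the two main theorems, $\mathcal C$ is either class.

**Theorem 1 (Testing).**

(a) Let $\tau<1$. For all $\delta,\alpha_0>0$, some polynomial-time test has risk at most $\alpha_0$ at separation $(1+\delta)\varepsilon_n$ for all large $n$.

(b) Let $d$ be $\mathcal C$-hard, $x\in(0,1)$ and $y=x^{1+1/(4\zeta)}$. Every test in $\mathcal C$ satisfies
$$\inf_{\beta\in\mathcal B,\ \|\beta\|\ge x\varepsilon_n}E_\beta\phi\le E_0\phi+\frac y{1-y}\sqrt{E_0\phi}+o(1).$$
Hence its risk is bounded away from zero at $x\varepsilon_n$, and tends to one at any separation $o(\varepsilon_n)$.

(c) If $d$ is $\mathcal C$-easy and $\varepsilon n^{2\zeta/(4\zeta+1)}\to\infty$, some test in $\mathcal C$ has vanishing risk at $\varepsilon$. If $\varepsilon n^{2\zeta/(4\zeta+1)}\to0$, the risk of every test tends to one.

**Theorem 2 (Estimation).**

(a) For $q\ge4$ and every $d$, Algorithm 1 lies in $\mathcal C_{\rm eff}$ and has loss $O_P(n^{-1/(2q)})$ uniformly over $\mathcal B$.

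(b) If $d$ is $\mathcal C$-hard and $\varepsilon=o(n^{-1/(2q)})$, every estimator in $\mathcal C$ satisfies
$$\liminf_n\sup_{\beta\in\mathcal B}P_\beta\{\operatorname{dist}(\hat\beta,\beta)>\varepsilon\}\ge1/2.$$
This holds even if $b_\nu=0$ is known for all $\nu\ge2$.

(c) If $d$ is $\mathcal C$-easy, Algorithm 2 lies in $\mathcal C$ and has loss $O_P(n^{-\zeta/(2\zeta+1)})$ uniformly over $\mathcal B$.

With $\mathcal C=\mathcal C_{\rm all}$ the theorems involve no conjecture, and describe the minimax behaviour on both sides of the information-theoretic threshold. For $q\ge5$ and suitable $\theta$, Banks et al. (2016) exhibit an interval of $\mathcal C_{\rm all}$-easy degrees with $\tau<1$.

**Corollary.** At these degrees, unrestricted procedures attain the first row of the table in Section 1. If the KS conjecture holds, the second row is optimal among efficient procedures.

For example, with $q=5$ and $\zeta=2$, efficiency slows testing from $n^{-4/9}$ to $n^{-2/9}$ and estimation from $n^{-2/5}$ to $n^{-1/10}$. The bounds apply to any efficient implementation of a variational method.

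The lower bounds rest on Proposition 2 of the supplement. It runs the cavity method (see Talagrand, 2011) on the output of an algorithm instead of on the posterior. Deleting a node expresses a correlation with $k$ labels through other such correlations. The linear part of this recursion contracts when $\tau<1$, and hardness of recovery controls the terms of high order.

## 6 Conclusions

At bounded degree, inference on the slope function meets the same statistical and computational barriers as community detection, although it is possible at a slower rate without recovering any labels. We have treated equally likely communities, a symmetric block matrix and known nuisance parameters, and have not treated the threshold degrees themselves. Our reductions take subexponential time, so the Corollary needs the subexponential form of the KS conjecture. It remains open how much of the gap follows from polynomial-time hardness alone.

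# Supplementary Material

Constants $c,C$ may change from line to line. Norms of tensors are Euclidean.

## S.1 Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** Let $\Psi(z)=\log\operatorname{av}_ae^{v(a)\cdot z}$ and $\eta=b\xi$. The function $\Psi$ is coercive, with bounded derivatives and positive definite Hessian. It satisfies $\nabla\Psi(0)=0$ and $\nabla^2\Psi(0)=I$.

We have $g_\beta=\nabla\Psi(\alpha+\eta)$, and $Eg_\beta=0$ means that $\alpha$ is the unique minimizer of $E\Psi(\alpha+\eta)$. By Jensen's inequality, $\Psi(\alpha)\le E\Psi(\eta)\le C\|\beta\|^2$, so $|\alpha|\le C\|\beta\|$. Now $g_\beta=\alpha+\eta+O(|\alpha+\eta|^2)$. Centring and the fourth-moment condition give (a).

For (b), let $\Delta=\alpha+\eta-\alpha'-\eta'$. Then
$$E[(g_\beta-g_{\beta'})\cdot\Delta]=\langle\Gamma(\beta)-\Gamma(\beta'),b-b'\rangle.$$
The left side is at least $cE|g_\beta-g_{\beta'}|^2$, because $\nabla^2\Psi$ is bounded. With Bessel's inequality this gives the upper bound, including for $p=\infty$.

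The left side is also at least $c_BE[|\Delta|^2;|\eta|+|\eta'|\le B]$. For a large constant $B$, the fourth-moment condition makes this at least $cE|\Delta|^2\ge c\|\beta-\beta'\|^2$. The columns beyond $p$ contribute at most $C\|\beta-\beta'\|p^{-\zeta}$ to the right side, which gives the lower bound.

Part (c) follows from $qP(Z=a\mid X)=1+v(a)\cdot g_\beta$ and $E[(e\cdot U)^2|g_\beta|]\le C\|\beta\|$ for unit $e$. ∎

**Proof of Lemma 2.** Condition on everything that does not involve the centres. The sum of $v(Z_i)$ over the leaves is $O_P(\sqrt n)$. So a centre with label $a$ has leaf neighbourhood exactly $\{i_1,\dots,i_j\}$ with probability
$$(d/n)^je^{-dm/n}\{1+O_P(n^{-1/2})\}\prod_s\{1+\theta v(a)\cdot v(Z_{i_s})\},$$
uniformly. Hence there are $\asymp n$ stars, and they are i.i.d. on distinct tuples with mass function
$$m^{-j}\{1+O_P(n^{-1/2})\}\operatorname{av}_a\prod_s\{1+\theta v(a)\cdot v(Z_{i_s})\}.\tag{S1}$$
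Including tuples with repeated entries changes the mean of $\bigotimes H_{i_s}$ by $O_P(h^j/n)$. Its second moment is $O_P(h^{2j})$, and Chebyshev's inequality finishes the proof. ∎

## S.2 Proof of Proposition 1

Fix the best value of the procedure's random seed. Delete the entries of each output that exceed $2\sqrt K/(\delta\sqrt n)$ in absolute value, and rescale it into $[-1,1]^m$. A successful output then has $R(x)=m^{-1}\sum x_iv(Z_i)$ of norm at least a constant $\delta_1$.

Let $\delta_2=\delta_1/(4\sqrt K)$. By the pigeonhole principle there is a $z$ with $|z|\ge\delta_1$ such that, with probability at least $c\exp(-n^\gamma)$, some output has $|R(x)-z|\le\delta_2$. By label symmetry the same holds for every $Oz$, $O\in\mathcal O$.

*Enlarging the list.* Generate the edges from uniform variables $W_{ij}$, so that $(Z,A)$ is a function of the independent blocks $(Z_i,(W_{ij})_{j>i})$. Only pairs with $W_{ij}\le qd/n$ can be edges. Let $s=\lceil n^{\gamma'}\rceil$ with $(1+\gamma)/2<\gamma'<1$. Call a configuration regular if every $s$ nodes meet at most $s\log n$ such pairs. A union bound shows that regularity fails with probability at most $e^{-s}$.

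For each $O$, the regular successful configurations thus have probability at least $c\exp(-n^\gamma)$. By McDiarmid's inequality for the Hamming distance to this set, with probability tending to one the observed configuration is regular and within $s$ blocks of the set. The two graphs then differ in at most $2s\log n$ pairs, and the labels in at most $s$ places.

Run the procedure on every graph within $2s\log n$ edits of $A$. The combined list has size at most $\exp(n^{\gamma''})$ with $\gamma''<1$. With probability tending to one it contains, for every $O$, a vector with $|R(x)-Oz|\le2\delta_2$.

*Selecting from it.* Use the further nodes as centres. By (S1), the 2-star average of $x_ix'_j$ has mean $\bar x\bar x'+\theta^2R(x)\cdot R(x')+o_P(1)$. By Hoeffding's inequality and a union bound, we can estimate all the products $R(x)\cdot R(x')$ in the list with uniform error $o_P(1)$.

Select the $q!$ vectors whose estimated Gram matrix has the largest $K$-th eigenvalue, and let $H_i$ collect their $i$th entries. Since $\sum_O(Oz)(Oz)^\top=q!|z|^2I/K$, some selection has $K$-th singular value at least $\sqrt{q!}\,(\delta_1/\sqrt K-2\delta_2)>0$. The chosen selection attains this up to $o_P(1)$. ∎

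Deleting nodes and thinning edges turns the model with $N$ nodes and degree $d_1$ into any model with fewer nodes and edge probabilities scaled by a factor at most one. This has two consequences.

First, let $d$ be easy, with recovery possible at $d_0<d$. The normalized class indicators of a labelling satisfy the hypothesis of Proposition 1. Applying it at size $\lceil nd_0/d\rceil$ with small $\eta$ gives the vectors $H_i$ used in Sections 3 and 4.

Second, the conclusion of Proposition 1 implies weak recovery at every larger degree, along a subsequence. Indeed, take a random coordinate $x_i$ of $H_i$, label node $i\le m$ by $0$ with probability $(1+x_i)/2$ and by $1$ otherwise, and label the other nodes at random. If $|R(x)|\ge c$, the sums of $x_i$ over two of the communities differ by at least $c'n$, so the overlap exceeds $1/q+c''$. We obtain:

**(H)** *Let $d$ be $\mathcal C$-hard, $\gamma<1$ and $\delta>0$. For all large $n$, consider any map from graphs on $m\in[n-n^\gamma,n]$ nodes to at most $\exp(n^\gamma)$ unit vectors, of cost at most $\exp(n^\gamma)$ if $\mathcal C=\mathcal C_{\rm eff}$. With probability at least $1-\exp(-n^\gamma)$, all its outputs satisfy $|\sum x_iv(Z_i)|\le\delta\sqrt n$.*

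Otherwise, the violating maps along a subsequence would form a procedure to which Proposition 1 applies.

## S.3 A Cavity Bound for Algorithms

Statements about cost are to be ignored when $\mathcal C=\mathcal C_{\rm all}$. Let $v_1,\dots,v_K$ be the coordinates of $v$ in any orthonormal basis. Put $v_0=1$ and $V_r=(v_r(Z_i))_i$.

We allow the nodes to carry *marks* $M_i$ from a set of size at most $n^3$. Given $Z$, the marks are independent of each other and of $A$, with
$$P(M_i=x\mid Z_i=a)=\lambda(x)\sum_{r=0}^Kv_r(a)g_r(x).$$
Here $\lambda$ is a probability distribution and $g_0=1$. For $r\ge1$, we require $\sum_x\lambda(x)g_r(x)=0$ and $|g_r|\le n^{-1/(4q)}$. Write $\|g_r\|$ for the $L^2(\lambda)$ norm.

Statement (H) remains true for maps that also see the marks. Replacing the marks by independent draws from $\lambda$ reduces any probability by a factor of at most $\exp(Cn^{1-1/(4q)})$, which is absorbed by increasing $\gamma$.

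An *array* of type $r\in\{1,\dots,K\}^k$ on $m$ nodes is a map $T$ from graphs and marks to $(\mathbb R^m)^{\otimes k}$. It must vanish on repeated indices, and on graphs with a degree above $\log n$. Define
$$\operatorname{val}(T)=n^{-k/2}E\langle T,V_{r_1}\otimes\dots\otimes V_{r_k}\rangle,\qquad\|T\|_2^2=E\|T\|^2,\qquad\|T\|_\infty=\max\|T\|.$$
Trivially $|\operatorname{val}(T)|\le K^{k/2}\|T\|_2$. Permuting the slots changes nothing, so we identify types that differ only in order.

**Proposition 2.** Let $d$ be $\mathcal C$-hard and $\gamma\in(0,1)$. For all large $n$, every array on $n$ nodes of cost at most $\exp(n^\gamma)$ satisfies
$$|\operatorname{val}(T)|\le w\,(\|T\|_2+n^{-1}\|T\|_\infty)$$
in the following two cases.

(a) There are no marks, $k\le n^\gamma$, and $w=(k!)^{1/4}(\chi'/n)^{k/4}$ for any fixed $\chi'>\chi$.

(b) The $v_j$ are the orthonormal polynomials, of degree $j$, in some injective function of the community. Also $\|g_j\|\le C\varepsilon^j$ with $\varepsilon\to0$, the type is $(j)$, and $w=C'(\varepsilon^j+n^{-1/2}\log n)$. This holds uniformly over such marks.

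We first show that a tensor correlated with the labels yields a short list containing a correlated vector.

**Lemma S1.** For every $\delta>0$ there are $\delta',C>0$ with the following property. From $T\in(\mathbb R^m)^{\otimes k}$, $m\le n$, one can compute at cost $n^{Ck}$ a list of at most $n^{Ck}$ unit vectors. If $|x_1|,\dots,|x_k|\le\sqrt K$ and $|y\cdot x_s|\le\delta'$ for all $s$ and all listed $y$, then $|T(x_1,\dots,x_k)|\le\delta^k\|T\|$.

*Proof.* Fix a large even $\ell$. By Carathéodory's theorem, some random vector $g$ with at most $(m+1)^\ell$ values has standard Gaussian moments up to order $\ell$.

We use induction on $k$, the case $k=0$ being trivial. Let $\|T\|=1$, and view $T$ as an $m\times m^{k-1}$ matrix $M$. At most $\ell$ left singular vectors $y_i$ have singular value above $\ell^{-1/2}$. Let $\Pi$ project onto their orthogonal complement. List the $y_i$, together with the lists of all $T(y_i,\cdot)$ and of $T(\Pi g,\cdot)$ for every value of $g$.

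Put $z=T(\cdot,x_2,\dots,x_k)$. By induction,
$$|y_i\cdot z|\le\delta^{k-1},\qquad|g\cdot\Pi z|\le\delta^{k-1}|M^\top\Pi g|.$$
Take $L^\ell$ norms in the second inequality. These may be computed as if $g$ were Gaussian, so
$$c\sqrt\ell\,|\Pi z|\le\delta^{k-1}\big(\|M\|_F+C\sqrt\ell\,\|M^\top\Pi\|_{\rm op}\big)\le C\delta^{k-1}.$$
Hence $|x_1\cdot z|\le\delta^{k-1}(\ell\delta'+C\sqrt{K/\ell})$. This is at most $\delta^k$ for large $\ell$ and then small $\delta'$. ∎

**Proof of Proposition 2.** In case (a), put $D=\lfloor n^\gamma\rfloor$ and $k_1=\lceil D\log n\rceil$. In case (b), put $k_1=\lceil\log n\rceil$. Fix $\gamma_1\in(\gamma,1)$. We apply (H) with exponent $\gamma_1$, and check the costs in Step 5. Let $\delta$ be a small constant. Constants $C$ do not depend on $\delta$.

*Step 1: deleting a node.* Let $T$ have order $1\le k\le k_1$ and live on $m$ nodes. Given data on $m-1$ nodes, a neighbourhood $y\in\{0,1\}^{m-1}$ and a mark $x$, insert a node with data $(y,x)$ in position $i$ and evaluate $T$ with first index $i$. Sum over $i$, divide by $\sqrt m$, and call the result $F$. By exchangeability and the Cauchy–Schwarz inequality, $E\|F\|^2\le\|T\|_2^2$ and
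$$\operatorname{val}(T)=\sqrt{m/n}\;n^{-(k-1)/2}E\big[v_{r_1}(a)\langle F,V_{r_2}\otimes\dots\otimes V_{r_k}\rangle\big],$$
where $a$ is the label of the inserted node.

Let $\pi=d/n$ and $s_0^2=\pi(1-\pi)$, and let $Q$ make the $y_l$ i.i.d. Bernoulli$(\pi)$. Put $\psi_l=(y_l-\pi)/s_0$ and $\hat f(S)=E_Q[f\prod_{l\in S}\psi_l]$. Let $f^{=h}$ be the vector of these coefficients with $|S|=h$.

Given the labels, $y$ has a product law $P_a$ with means $\pi_l=\pi\{1+\theta v(a)\cdot v(Z_l)\}\asymp1/n$. Its density relative to $Q$ is
$$\prod_l\{1+\vartheta\psi_l\,v(a)\cdot v(Z_l)\},\qquad\vartheta=\theta\pi/s_0,\qquad n\vartheta^2=\tau/(1-\pi).$$
Let $F_{r_0}=\sum_x\lambda(x)g_{r_0}(x)F$. Let $F^h_{r_0}$ be the tensor of order $k'=k-1+h$ whose slice at distinct $l_1,\dots,l_h$ is $\hat F_{r_0}(\{l_1,\dots,l_h\})/h!$, and whose other slices vanish. Expanding the densities of $y$ and $x$ gives
$$\operatorname{val}(T)=\sqrt{\frac mn}\sum_{r_0=0}^K\sum_{h\ge0}(\sqrt n\,\vartheta)^h\sum_{r'\in\{1,\dots,K\}^h}\operatorname{av}\Big(v_{r_1}v_{r_0}\prod_sv_{r'_s}\Big)\operatorname{val}(F_{r_0}^h).\tag{S2}$$
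The last value is taken with type $(r',r_2,\dots,r_k)$. For $r_0=0$, the term $h=0$ vanishes and the term $h=1$ forces $r'=r_1$. We call the latter the *main term*.

*Step 2: norms.* Condition on the data and labels of the $m-1$ nodes, and write $\|f\|_P^2=\operatorname{av}_aE_{P_a}f^2$. We claim that every function $f$ of $y$ satisfies
$$\|f^{=h}\|\le C^{h+1}\|f\|_P.\tag{S3}$$
Let $\partial_S$ be the discrete derivative, $s_l^2=\pi_l(1-\pi_l)$, and $\hat f_a$ the orthonormal coefficients under $P_a$. We have $\hat f(S)=s_0^{|S|}E_Q\partial_Sf$ and $\hat f_a(S)=\prod_{l\in S}s_l\cdot E_{P_a}\partial_Sf$. Taylor's formula for multilinear polynomials gives
$$E_Q\partial_Sf=\sum_{S'\supseteq S}E_{P_a}[\partial_{S'}f]\prod_{l\in S'\setminus S}(\pi-\pi_l).$$
Hence $|\hat f(S)|\le\sum_{S'\supseteq S}C^{|S'|}n^{-|S'\setminus S|/2}|\hat f_a(S')|$. By Cauchy–Schwarz, the terms with $|S'\setminus S|=j$ contribute at most $C^{h+j}\binom{h+j}j^{1/2}(j!)^{-1/2}(E_{P_a}f^2)^{1/2}$ to $\|f^{=h}\|$. Summing over $j$ proves (S3).

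The main term needs a sharper bound. Let $f$ be a coordinate of $F_0$, and put $z_l^a=s_0E_{P_a}\partial_lf$. Then
$$z^a_l-\hat f(\{l\})=\sum_{h\ge1}\frac{\vartheta^h}{h!}\sum_{l_1,\dots,l_h}\hat f(\{l,l_1,\dots,l_h\})\prod_sv(a)\cdot v(Z_{l_s}),$$
where all indices are distinct. As a vector in $l$, the $h$th term has norm at most $C^h\sqrt{(h+1)!}\,\|f^{=h+1}\|/h!$.

Apply (H), with a constant $\delta'$, to the normalized vectors $(\hat f(\{l,l_1,\dots,l_h\}))_{l_1}$, for all coordinates $f$, all $h\le k_1$ and all values of the other indices. Outside an event of probability $\exp(-n^{\gamma_1})$, the last bound improves by a factor $\delta'$ for $h\le k_1$. With (S3), this gives
$$\|z^a-f^{=1}\|\le(C\delta'+o(1))\|f\|_P.$$
Bessel's inequality under $P_a$ gives $\operatorname{av}_a\sum_l(s_l/s_0)^2(z_l^a)^2\le\|f\|_P^2$. Moreover $s_l/s_0\le C$, and $\operatorname{av}_a(s_l/s_0)^2\ge1-C/n$ because $\operatorname{av}v=0$. The triangle inequality in this weighted norm therefore yields $\|f^{=1}\|\le(1+\delta/2)\|f\|_P$ for small $\delta'$.

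The conditional law of the mark is $(1+o(1))\lambda$. Summing over coordinates and taking expectations gives
$$\|F^h_{r_0}\|_2\le\frac{C^{h+1}\|g_{r_0}\|}{\sqrt{h!}}\|T\|_2,\qquad\|F_0^1\|_2\le(1+\delta)\|T\|_2+\sqrt n\,e^{-n^{\gamma_1}/2}\|T\|_\infty.\tag{S4}$$
Here we used Bessel's inequality under $Q$, which gives $\sqrt{h!}\,\|F^h_{r_0}\|_\infty\le\|g_{r_0}\|\sqrt n\|T\|_\infty$.

*Step 3: repeated indices.* In $F^h_{r_0}$, some of the $h$ new indices may coincide with old ones. The entries with exactly $j$ coincidences fall into at most $\binom hj(k')^j$ disjoint patterns, and $j\le\min(h,k-1)$. At each coincidence, expand
$$v_rv_{r'}=1\{r=r'\}+\sum_{r''\ge1}\operatorname{av}(v_rv_{r'}v_{r''})v_{r''}.$$
In the constant term, sum out the index, which multiplies the norm by at most $\sqrt n$. After adjusting the normalization in $\operatorname{val}$, each coincidence contributes a factor $Cn^{-1/2}$ and lowers the order by one or two.

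Add together the resulting arrays that have the same $j$ and the same type. By Cauchy–Schwarz over patterns, for each $j\ge1$ we obtain at most $C^h$ arrays. Their orders are $k'-i$ with $j\le i\le2j$, and their norms are pointwise at most $C^h(k'/n)^{j/2}\|F^h_{r_0}\|$.

For the main term, write $F_0^1=F'+F''$, where $F''$ holds the entries with a coincidence. These parts have disjoint supports. The part $F'$ is an array of type $r$. The part $F''$ gives one array of order $k-2$ and norm at most $\sqrt{(k-1)/n}\,\|F''\|$. It also gives $O(1)$ arrays of order $k-1$ and norm at most $C\sqrt{k/n}\,\|F''\|$.

*Step 4: weights.* Let $w(\cdot)$ be a positive function on types of order at most $2k_1$. Let $w_l$ be its maximum over types of order $l$, with $w_{-1}=0$. By Steps 1–3, the part of (S2) with $h\le k_1$ equals $\sum_\iota\operatorname{val}(T_\iota)$ for arrays $T_\iota$ on $m-1$ nodes, where
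$$\sum_\iota w(T_\iota)\|T_\iota\|_2\le(B_1+B_2)\big(\|T\|_2+\sqrt n\,e^{-n^{\gamma_1}/2}\|T\|_\infty\big),\qquad\sum_\iota w(T_\iota)\|T_\iota\|_\infty\le n(B_1+B_2)\|T\|_\infty,$$
$$B_1=(1+2\delta)\sqrt\tau\,\Big\{w(r)^2+\Big(\sqrt{\tfrac{k-1}n}\,w_{k-2}+C\sqrt{\tfrac kn}\,w_{k-1}\Big)^2\Big\}^{1/2},$$
$$B_2=\sum\frac{C^{h+1}\|g_{r_0}\|}{\sqrt{h!}}\Big\{w(r',r_2,\dots,r_k)+\sum_{j\ge1}\Big(\frac{k'}n\Big)^{j/2}\max_{j\le i\le2j}w_{k'-i}\Big\}.$$
The outer sum in $B_2$ runs over the nonzero terms of (S2) with $h\le k_1$, other than the main term. We now choose $w$ so that $B_1+B_2\le\kappa w(r)$ for a constant $\kappa<1$.

In case (a), let $w$ depend only on the order, with $w_0=1$ and
$$w_l/w_{l-1}=(l\chi'/n)^{1/4}\quad(l\le D),\qquad w_l/w_{l-1}=\delta\quad(l>D).$$
For large $n$, every ratio lies between $(l\chi'/n)^{1/4}$ and $\delta$. Hence
$$B_1\le\{(1+2\delta)\sqrt{\tau(1+1/\chi')}+o(1)\}\,w_k,$$
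and $\tau(1+1/\chi')<1$ because $\chi'>\chi$. Also $w_{k'-i}\le(en/(k'\chi'))^{i/4}w_{k'}$, so the braces in $B_2$ are at most $C^hw_{k'}\le C^h\delta^{h-1}w_k$. Only $h\ge2$ occurs, so $B_2\le C\delta w_k$.

In case (b), let
$$w(r)=\prod_{s=1}^k\delta(\varepsilon/\delta^2)^{r_s}+\delta^kn^{-1/2}\log n.$$
Since $w_l\le2\delta^l$, all terms involving a coincidence add up to $O(\delta^k\sqrt{k_1/n})=o(w(r))$. A term of (S2) is nonzero only if $r_0+\sum r'_s\ge r_1$, because $v_{r_1}$ is orthogonal to polynomials of lower degree. Consequently $\|g_{r_0}\|w(r',r_2,\dots,r_k)$ is at most $\delta^{h-1}w(r)$ when $r_0=0$, and at most $C\delta^{h+1}w(r)$ when $r_0\ge1$. Thus $B_1+B_2\le(\sqrt\tau+C\delta+o(1))w(r)$.

In both cases a small $\delta$ gives $\kappa<1$. In both cases also $w_0\ge1$, and $w\ge\delta_0^{k_1}$ for a constant $\delta_0\in(0,1)$. By (S4) and the trivial bound, the terms of (S2) with $h>k_1$ contribute at most $\sum_{h>k_1}C^h\|T\|_2/\sqrt{h!}=o(\delta_0^{k_1})\|T\|_2$. We absorb them by increasing $\kappa$, and take $\kappa\ge3/4$.

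*Step 5: iteration.* Put $e_n=\exp(-n^{\gamma_1}/4)$ and $N_j=\max\{1,\kappa^j(K/\delta_0)^{k_1}\}$. Choose $J=O(k_1)$ with $N_J=1$.

Since $T$ vanishes unless $y$ has at most $\log n$ ones, each $T_\iota$ is computed exactly from $n^{O(\log n)}$ evaluations of $T$. So set $t_J=\exp(n^\gamma)$ and $t_{j-1}=n^{C\log n}(t_j+n^{Ck_1})$. Then $\log t_0=o(n^{\gamma_1})$. All lists have size $n^{O(k_1)}$, so every use of (H) is justified.

We claim that every array on $n-J+j$ nodes, of order at most $2k_1$ and cost at most $t_j$, satisfies
$$|\operatorname{val}(T)|\le N_jw(r)\{\|T\|_2+(2n)^je_n\|T\|_\infty\}.$$
For $j=0$, and for order zero, this follows from the trivial bound. For orders $k\in(k_1,2k_1]$, Lemma S1 and (H) give $n^{-k/2}|\langle T,\bigotimes V_{r_s}\rangle|\le\delta_0^k\|T\|$ outside an event of probability $\exp(-n^{\gamma_1})$, which implies the claim.

For $1\le k\le k_1$, suppose the claim holds at stage $j$. Step 4 bounds the value at stage $j+1$ by
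$$N_jw(r)\big[\kappa\|T\|_2+\{1+n(2n)^j\}e_n\|T\|_\infty\big],$$
which gives the claim at that stage. Finally, $(2n)^Je_n\le1/n$. ∎

## S.4 Proof of Theorem 1

**Part (a).** Use the weights $\omega$ for $\varepsilon_n$. Put $\chi_L=\sum_{\ell=1}^L\tau^\ell$, with $L$ so large that $(1+\delta)^2\chi_L\ge\chi$.

Balls of radius $L$ have sizes with bounded moments and converge to those of a multitype Poisson tree (Bollobás et al., 2007). Generation $\ell$ of that tree has mean size $d^\ell$, and the sum of $v$ over it has conditional mean $(d\theta)^\ell v(Z_{\rm root})$. So, with $\Lambda=(\log n)^{L+1}$ and probability tending to one,
$$\max_i\sum_j|G_{ij}|\le\Lambda,\qquad\|G\|_F^2=(\chi_L+o(1))n,\qquad V^\top GV=n(\chi_LI+o(1)).$$
Condition on such $(A,Z)$, and put $s=\|\Gamma_p\Omega\Gamma_p^\top\|_{\rm op}$.

*Signal.* Consider alternatives $\beta=\beta_n$. If $\|\beta\|\to0$, then $\omega_\nu\ge1-\rho_\nu/\mu$ and Lemma 1(a) give $\sqrt s\ge(\|\beta\|^2-1/\mu)^{1/2}-C\|\beta\|^2$. By (1),
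$$\sqrt{n\chi_L}\,s/\|\omega\|_2\ge1+\delta-o(1).\tag{S5}$$
If $\|\beta\|$ stays away from zero, Lemma 1(b) gives $s\ge c$, and the left side of (S5) diverges. By passing to subsequences, it suffices to treat these two cases.

View $S_k$ as a cycle of $2k$ slots joined alternately by $G$-links and $\Omega$-links. Write $U_i=m_i+e_i$ with $m_i=\Gamma_p^\top v(Z_i)$. Let $S_J$ be the term in which the slots in $J$ carry $e_i$ and the others carry $m_i$. Note that $|m_i^\top\Omega m_j|\le Ks$ and $|\Omega m_i|^2\le Ks$.

*Mean.* Tuples with a repeated index would contribute $O(n^{k-1}\Lambda^ks^k)$. Hence
$$S_\emptyset=\operatorname{tr}(V^\top GV\,\Gamma_p\Omega\Gamma_p^\top)^k+o((ns)^k)\ge(1-o(1))(n\chi_Ls)^k.$$

*Mixed terms.* Let $J$ be nonempty and proper. Let $a_i$ and $b_i$ count the $G$-links and $\Omega$-links with $i$ ends in $J$, so that $a_1+2a_2=b_1+2b_2$ and $a_1+b_1\ge1$. By Lemma 1(c), $\|S_J\|_{L^2}$ is at most a constant times the norm of its coefficient tensor.

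In that norm, a $G$-link contributes at most $n\Lambda$ if it avoids $J$, and $\sqrt n\Lambda$ otherwise. An $\Omega$-link with zero, one or two ends in $J$ contributes at most $Cs$, $C\sqrt s$ or $\|\omega\|_2$, respectively. Using $s\ge c\|\omega\|_2/\sqrt n$, we get
$$\|S_J\|_{L^2}/(ns)^k\le C\Lambda^kn^{-a_1/4}\|\omega\|_2^{-b_1/2}\to0 .$$

*Top term.* For full $J$, Lemma 1(c) bounds $ES_J^2$ by $(1+C\|\beta\|)^{2k}$ times the null variance of $S_k$. The null variance is a sum over permutations of the slots. The $2k$ permutations that preserve both kinds of link contribute at most $(\|G\|_F\|\omega\|_2)^{2k}$ each.

A permutation that does not preserve the $G$-links has $G$-factor at most $n^{k-1}\Lambda^{2k}$. One that does not preserve the $\Omega$-links has $\Omega$-factor at most $\|\omega\|_2^{2k-2}$. So the null variance is at most $(2k+o(1))(n\chi_L\|\omega\|_2^2)^k$.

Reject when $S_k>(4k/\alpha_0)^{1/2}(n\chi_L\|\omega\|_2^2)^{k/2}$. The null mean is zero, so the size is at most $\alpha_0/2+o(1)$. For large fixed $k$, (S5) and Chebyshev's inequality bound the type II error by $8k(1+\delta)^{-2k}+o(1)<\alpha_0/2$.

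**Part (b).** Multiply $\phi$ by the indicator that all degrees are at most $\log n$. This changes its error probabilities by $o(1)$.

Use the weights for $\varepsilon=x\varepsilon_n$, and put $x_\nu=\omega_\nu/\sum\rho_\nu\omega_\nu$. Draw $b_\nu=\pm\sqrt{x_\nu}\,(1,0,\dots,0)^\top$ with independent fair signs. Then $\beta\in\mathcal B$, $\|\beta\|=\varepsilon$ and $\sum x_\nu^2=u^2$.

Let $E_X$ integrate over curves independent of $(A,Z)$, and let $\bar E$ integrate over the prior. For distinct indices, define
$$T_r(A)_{i_1\dots i_k}=\frac1{k!}E_X\Big[\phi(A,X)\,\bar E\prod_{s=1}^kg_{\beta,r_s}(X_{i_s})\Big].$$
Expanding the density $\prod_i\{1+v(Z_i)\cdot g_\beta(X_i)\}$ gives
$$\bar EE_\beta\phi-E_0\phi=\sum_{k\ge1}n^{k/2}\sum_{r\in\{1,\dots,K\}^k}\operatorname{val}(T_r).\tag{S6}$$

For independent prior draws $\beta,\beta'$, put $t_r=E_X[g_{\beta,r}g_{\beta',r}]$. By Lemma 1(a), $t_1=\sum\pm x_\nu+O(\varepsilon^3)$, and $t_r=O(\varepsilon^4)$ for $r\ge2$. We have $\varepsilon^3=o(u)$ because $\zeta>1/2$. Khintchine's inequality gives $E|\sum\pm x_\nu|^k\le\sqrt{k!}\,u^k$.

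The functions $\bar E\prod_sg_{\beta,r_s}(X_{i_s})$ belonging to different index sets are orthogonal. Each has squared norm $E\prod_st_{r_s}\le\prod_s\|t_{r_s}\|_{L^k}$. Applying Bessel's inequality to each of the $k!$ orderings of the indices, we obtain
$$\sum_r\|T_r(A)\|\le(E_X\phi^2)^{1/2}\min\Big\{\frac{\{(1+o(1))u\}^{k/2}}{(k!)^{1/4}},\ \frac{(C\varepsilon)^k}{(k!)^{1/2}}\Big\},\tag{S7}$$
where $o(1)$ is uniform in $k$. The same bound with $E_X\phi^2$ replaced by $E_0\phi$, or by one, holds for $\sum_r\|T_r\|_2$, or $\sum_r\|T_r\|_\infty$. Since $n\varepsilon^2=o(n^{2/3})$, the second bound shows that orders $k>n^{2/3}$ contribute $o(1)$ to (S6).

The remaining arrays can be computed by sampling, as in Linial et al. (1993). Draw $(\beta,\tilde X,\tilde Z)$ from the prior and the regression model, independently of $A$. Then $k!\,T_r(A)_{i_1\dots i_k}$ is the mean of $\phi(A,\tilde X)\prod_sv_{r_s}(\tilde Z_{i_s})$. By Hoeffding's inequality and a union bound, some fixed set of $n^{Cn^{2/3}}$ draws approximates every entry, for every graph, to within $n^{-10n^{2/3}}$. This error is negligible in (S6) and (S7), and the approximating arrays have cost at most $\exp(n^\gamma)$ for some $\gamma<1$.

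Proposition 2(a) and (S7) now bound (S6) by
$$\big(\sqrt{E_0\phi}+n^{-1}\big)\sum_{k\ge1}\{(1+o(1))\,n\chi'u^2\}^{k/4}+o(1).$$
By (1), $n\chi u^2\to y^4$. Letting $\chi'\downarrow\chi$ proves (b).

**Part (c).** If $\varepsilon n^{2\zeta/(4\zeta+1)}\to0$, then $nu\to0$. The trivial bound on $\operatorname{val}$ and (S7) make (S6) at most $\sum_{k\ge1}(Cnu)^{k/2}\to0$, for every test.

For the upper bound, condition on $(A,Z,H)$ with $R$ as in Proposition 1. By Lemma 1(c), $S^*$ has mean
$$m^2\|R\Gamma_p\|_F^2-O(n\|\Gamma_p\|_F^2)\ge cn^2\|\Gamma_p\|_F^2$$
and variance at most $C(n^3\|\Gamma_p\|_F^2+n^2p)$. Under $H_0$ its mean is zero. Under the alternatives, Lemma 1(b) gives $n\|\Gamma_p\|_F^2/\sqrt p\to\infty$ uniformly. Reject when $S^*/(n\sqrt p)$ exceeds a slowly diverging threshold. ∎

## S.5 Proof of Theorem 2

By Lemma 1(b) and the identity $\Gamma(O\beta)=O\Gamma(\beta)$, inverting $\hat\Gamma$ gives loss at most
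$$C\Big(\min_{O\in\mathcal O}\|\hat\Gamma-O\Gamma_p\|_F+p^{-\zeta}\Big).\tag{S8}$$

**Part (a).** Put $x_a=\Gamma_p^\top v(a)$. By Lemma 2, $\hat M_2(U)$ estimates the matrix $\theta^2\operatorname{av}x_ax_a^\top$, of rank at most $K$, with error $O_P(p/\sqrt n)$. Hence $|x_a-\Pi x_a|^2=O_P(p/\sqrt n)$, which is $O_P(n^{-1/q})$ for $q\ge4$.

Lemma 2 on the second half shows that the points $\hat x_a$ and $\Pi x_a$ have the same moments up to order $q$, with error $O_P(n^{-1/2})$.

Two bounded configurations of $q$ points in $\mathbb R^K$ whose moments up to order $q$ differ by $\Delta$ can be matched to within $C\Delta^{1/q}$. On the line, this follows from Newton's identities and the $1/q$-Hölder continuity of the roots of a monic polynomial of degree $q$. In general, project on $q!K$ fixed directions in general position. Some $K$ of them share the same matching, which gives the claim. Now apply (S8).

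**Part (b).** We use slopes with matching moments, as in lower bounds for mixtures (Heinrich and Kahn, 2018). Let
$$x_a(t)=\cos(t+2\pi a/q),\qquad t\in[t_0,t_1]\subset(0,\pi/q).$$
These $q$ numbers are distinct and sum to zero. Their power sums of order below $q$ do not depend on $t$. Thus $\operatorname{av}_a\dot x_ax_a^i=0$ for $0\le i\le q-2$.

Define $\beta_t$ by $v(a)\cdot\int X\beta_t=\varepsilon x_a(t)\xi_1$. Since $\max_ax_a(t)=\cos t$, we have $\operatorname{dist}(\beta_{t_0},\beta_{t_1})\ge c\varepsilon$. It therefore suffices to show that $E_{\beta_{t_1}}\phi-E_{\beta_{t_0}}\phi\to0$ for every test $\phi\in\mathcal C$ whenever $\varepsilon=o(n^{-1/(2q)})$.

*The link function.* Let $G_a(t,\xi_1)=qP(Z=a\mid X)$. For fixed $t$, let $v_j$ be the orthonormal polynomials in $x(t)$, and write $G_a=1+\sum_jv_j(a)g_j$ and $\partial_tG_a=\sum_jv_j(a)h_j$. We claim that
$$|g_j|\le C\varepsilon^j(1+|\xi_1|)^q,\qquad|h_j|\le C\varepsilon^{q-j}(1+|\xi_1|)^q.\tag{S9}$$

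Regard $(G_a)_a$ as a function of the coefficients $z\in\mathbb R^q$ of $\xi_1$ in the linear predictors. It is permutation equivariant. It is smooth near zero, since the intercept is smooth by the implicit function theorem, and its derivatives of order $i$ are $O((1+|\xi_1|)^i)$.

Its Taylor polynomial of degree $q-1$ is also equivariant. So it has the form $\sum_{i<q}c_iz_a^i$, where the $c_i$ depend only on $\xi_1$ and the power sums of $z$ of order below $q$. At $z=\varepsilon x(t)$ the $c_i$ are constant in $t$. The remainder and its $t$-derivative are $O(\varepsilon^q(1+|\xi_1|)^q)$. Finally, $\operatorname{av}v_jx^i=0$ for $i<j$, and $\operatorname{av}v_jx^{i-1}\dot x=0$ for $1\le i<q-j$. This proves (S9).

*Marks.* Divide $[-\log^2n,\log^2n]$ into cells of length at most $n^{-2}$, using at most $n^3$ cells. Attach the rest of the line, which has probability $n^{-\omega(1)}$, to the most likely cell. Let $\lambda$ be the law of the cell containing $\xi_1$, and let bars denote cell averages. Replacing $G_a$ by $\bar G_a$ changes the law of the data by $O(1/n)$ in total variation.

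Give node $i$ a mark with density $1+2(\bar G_{Z_i}-1)$ relative to $\lambda$. By (S9), these marks satisfy the conditions of Proposition 2(b). From each mark generate a curve as follows. With probability $1/2$, draw it from the marginal law of $X$ conditioned on that cell. Otherwise draw it from the marginal law itself. The curve then has density $\bar G_{Z_i}$.

Let $f(A,M)$ be the conditional probability that $\phi$ rejects on these curves, set to zero if some degree exceeds $\log n$. It remains to show that $E_tf$ changes by $o(1)$ over $[t_0,t_1]$. Differentiation gives
$$\frac d{dt}E_tf=2\sqrt n\sum_{j=1}^K\operatorname{val}(T^j),\qquad T^j_i=\sum_x\lambda(x)\bar h_j(x)f(A,M^{i\to x}),$$
where $T^j$ has type $(j)$ and $M^{i\to x}$ replaces the $i$th mark by $x$.

Given $(A,Z)$, the mark–curve pairs are independent. Each pair has maximal correlation at most $1/2+o(1)\le0.6$, since all the densities above are $1+o(1)$. The Efron–Stein decomposition therefore gives
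$$\sum_iE\operatorname{Var}_{M_i}(f)\le\max_{s\ge1}s(0.6)^{2s}\le1.$$
Since $\bar h_j$ has $\lambda$-mean zero, Cauchy–Schwarz and (S9) yield $\|T^j\|_2\le C\varepsilon^{q-j}$ and $\|T^j\|_\infty\le C\sqrt n\,\varepsilon^{q-j}$.

As in S.4, polynomially many fixed draws approximate $f$ uniformly to within $n^{-2}$, so we may take $T^j$ to be computable in $\mathcal C$. Proposition 2(b) now gives, uniformly in $t$,
$$\Big|\frac d{dt}E_tf\Big|\le C\sqrt n\sum_{j=1}^K\varepsilon^{q-j}(\varepsilon^j+n^{-1/2}\log n)+o(1)\le C(\sqrt n\,\varepsilon^q+\varepsilon\log n)+o(1)\to0 .$$

**Part (c).** By Lemma 2, $\hat M_3((1,H))$ estimates $\operatorname{av}_ay_a^{\otimes3}$ with error $O_P(n^{-1/2})$, where $y_a=(1,\bar H+\theta Rv(a))$. By Proposition 1, with probability tending to one these vectors lie in a fixed compact set of linearly independent families.

A sum of cubes of linearly independent vectors determines the vectors up to order (Kruskal, 1977). The map to this sum also has an injective differential. Indeed, contracting a vanishing differential twice with the dual vector $y_a^*$ gives $\dot y_a+2(\dot y_a\cdot y_a^*)y_a=0$, so $\dot y_a=0$. By compactness, the inverse map is Lipschitz up to order. Hence $\hat R=RO^\top+O_P(n^{-1/2})$ for some $O\in\mathcal O$.

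By Lemma 1(c), $m^{-1}\sum H_iU_i^\top=R\Gamma_p+O_P(\sqrt{p/n})$. The matrix inverted in Algorithm 2 is therefore $O\Gamma_p+O_P(\sqrt{p/n})$, and (S8) gives the rate $n^{-\zeta/(2\zeta+1)}$. ∎
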